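\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bfseries A short proof of the realization theorem for passive and reciprocal linear time-and-space-invariant systems}
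\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Passivity and reciprocity are input-output properties that a physical state-space model should also display internally. Shali and Sepulchre showed that a possibly ill-posed linear time-and-space-invariant (LTSI) system with these properties has a well-posed, internally impedance passive and self-dual realization of port-Hamiltonian form. They assume minimality at every spatial frequency, a reciprocity matrix and a compatible storage matrix that are continuous in the frequency, and a boundedness condition. Their proof diagonalizes a matrix at each frequency. This paper gives a proof without diagonalization. The square root of the storage matrix yields the realization, and the two eigenspaces of a single unitary operator yield its block structure. The realization is explicit and has continuous symbols, minimality is not needed, and the boundedness condition holds automatically. A vibrating string illustrates the argument.
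\end{abstract}

\section{Introduction}

A passive and reciprocal system stores energy in two forms, such as kinetic and potential, or magnetic and electric. For linear time-invariant systems, this principle comes from network synthesis \cite{anderson1973} and was put in state-space terms by Willems \cite{willems1972}, see also \cite[Section~2]{vanderschaft2024}. In a minimal realization, reciprocity is certified by a symmetric matrix $S$ and passivity by a storage matrix $Q>0$. The latter can be chosen \emph{compatible}, meaning that $Q=SQ^{-1}S$. The two forms of energy then appear in any basis that turns $Q$ into the identity and $S$ into a signature matrix. Such realizations can also be found by balancing \cite{reis2011}, and the theory extends to uncontrollable systems \cite{hughes2019}. On Hilbert spaces, a self-adjoint unitary operator takes the place of the signature matrix, see, e.g., \cite{gheondea2000}.

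Linear time-and-space-invariant (LTSI) systems \cite{bamieh2002,curtain2020} are families of finite-dimensional systems indexed by a spatial frequency. Following work on relaxation systems \cite{donchev2025}, Shali and Sepulchre \cite[Theorem~3]{shali2025} carried the above realization over to this class, assuming continuous and compatible $S$ and $Q$, minimality at every frequency, and a boundedness condition. Their realization is well-posed even if the given one is not. Their proof, the only one that we know of, builds the classical basis at each frequency. It factorizes $Q$, diagonalizes the transformed $S$ with continuously varying eigenvalues, shows that the signature is constant, and invokes the boundedness condition to control the new input operator. To be complete, it also needs a measurable or continuous choice of eigenvectors, which is not discussed there.

In this paper, we prove the theorem without constructing that basis. We keep the classical first step, also used in \cite{shali2025}, of normalizing the storage, and we take $Q^{1/2}$ as the change of state. The point is that nothing further has to be done to the system. Compatibility says that $D=Q^{-1/2}SQ^{-1/2}$ is unitary, which gives self-duality, and the projections $\frac12(I\pm D)$ give the block structure. Boundedness follows because the product of the output and input matrices is unaffected by a change of state. The diagonalization, the continuity of eigenvalues, the constancy of the signature and the selection of eigenvectors all disappear, and so does the boundedness condition.

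The paper is organized in the following way. Section~\ref{sec:example} shows the idea on a vibrating string, and Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:components} adds that the two parts of the state can be taken to be groups of components, and Section~\ref{sec:conclusion} concludes.

\section{Motivating example}\label{sec:example}

Consider an infinite string on an elastic foundation,
\begin{equation*}
\frac{\partial^2 q}{\partial t^2}=\frac{\partial^2 q}{\partial x^2}-q+\gamma\frac{\partial^3 q}{\partial t\,\partial x^2}+u,\qquad y=\frac{\partial q}{\partial t},
\end{equation*}
with displacement $q$, load $u$ and damping $\gamma\geq0$. Take velocity and displacement as the state, and let $\kappa=\sqrt{1+\omega^2}$. At the spatial frequency $\omega$, the system matrices are
\begin{equation*}
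A_\omega=\bbm -\gamma\omega^2&-\kappa^2\\ 1&0\ebm,\qquad B_\omega=C_\omega^*=\bbm 1\\0\ebm.
\end{equation*}
For $\gamma=0$ this model is ill-posed on $L_2(\bbR,\bbC^2)$, since $e^{A_\omega t}$ has the entry $-\kappa\sin\kappa t$, which is unbounded in $\omega$ for $t>0$.

The sum and the difference of the kinetic and potential energies are represented by $Q_\omega=\diag(1,\kappa^2)$ and $S_\omega=\diag(1,-\kappa^2)$. Both are unbounded. Multiplying the state by $Q_\omega^{1/2}$ turns them into $I$ and $\diag(1,-1)$, and gives
\begin{equation}\label{eq:string}
\bar A_\omega=\bbm -\gamma\omega^2&-\kappa\\ \kappa&0\ebm,\qquad \bar B_\omega=\bar C_\omega^*=\bbm 1\\0\ebm.
\end{equation}
Now $\norm{e^{\bar A_\omega t}}\leq1$ for all $\omega$ and $t\geq0$, so the model is well-posed.

The example also shows why it pays to avoid eigenvectors. For any function $\sigma:\bbR\to\{-1,1\}$, the unitary matrix $\diag(1,\sigma_\omega)$ diagonalizes $\diag(1,-1)$. Using it replaces $\kappa$ in \eqref{eq:string} by $\sigma_\omega\kappa$, which need not even be measurable. The square root involves no such choice.

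\section{Notation and preliminaries}\label{sec:prelim}

Adjoints are denoted by $^*$, and matrices carry the spectral norm. An inequality such as $M\leq0$, for a matrix or an operator, includes the statement that $M$ is self-adjoint.

\subsection{Fourier symbols}

Let $f\mapsto\hat f$ be the unitary Fourier transform on $L_2(\bbR^s,\bbC^n)$. The operator $\calM$ with \emph{symbol} $M:\bbR^s\to\bbC^{m\times n}$ is given by $\widehat{\calM f}=M\hat f$ on the domain $\{f: M\hat f\in L_2\}$. It is translation invariant. We use the following textbook facts about multiplication operators with continuous symbols. The operator $\calM$ is closed and densely defined, and the band-limited functions, i.e., those for which $\hat f$ has compact support, form a core. It is bounded if and only if $\sup_\omega\norm{M_\omega}<\infty$. Its adjoint has the symbol $M^*$. In particular, $\calM\leq0$ if $M_\omega\leq0$ for all $\omega$.

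Let $P_1$ and $P_2=I-P_1$ be continuous symbols whose values are orthogonal projections. The ranges $\calZ_1$ and $\calZ_2$ of the associated operators are closed, orthogonal and translation invariant, and they form a \emph{partition} $\calZ_1\times\calZ_2$ of $L_2(\bbR^s,\bbC^n)$. The \emph{block} $\calM_{ik}$ of an operator with square symbol $M$ is the operator with symbol $P_iMP_k$. It vanishes on $\calZ_k^\perp$ and takes values in $\calZ_i$, so we regard it as a densely defined operator from $\calZ_k$ to $\calZ_i$. The matrix of the four blocks is a restriction of $\calM$ whose domain contains the band-limited functions, hence its closure is $\calM$. Block forms are understood in this sense, that is, as identities between symbols, which is also how they arise in \cite{shali2025}.

\subsection{LTSI systems}

Following \cite{shali2025}, an \emph{LTSI system} is a system
\begin{equation}\label{eq:system}
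\Sigma:\quad \frac{\dd}{\dd t}z(t)=\calA z(t)+\calB u(t),\qquad y(t)=\calC z(t),
\end{equation}
where $\calA,\calB,\calC$ have continuous symbols $A,B,C$, and $\calB$ and $\calC$ are bounded. The state space is $\calZ=L_2(\bbR^s,\bbC^n)$, and we take both inputs and outputs in $L_2(\bbR^s,\bbC^m)$. The system is \emph{well-posed} if $\calA$ generates a $C_0$-semigroup. Whether or not this is so, its \emph{impulse response} $\calG(t)$, $t\geq0$, is the operator with symbol $Ce^{At}B$.

A well-posed system is \emph{internally impedance passive} if
\begin{equation}\label{eq:dissipation}
\tfrac12\norm{z(t)}^2\leq\tfrac12\norm{z(0)}^2+\int_0^t\re\inner{u(\tau)}{y(\tau)}\,\dd\tau
\end{equation}
for all mild solutions with locally square integrable input. This normalization corresponds to the storage matrix $Q=I$, as in \cite[Proposition~1]{shali2025}. The system is \emph{self-dual} if it is isomorphic to the dual system $(\calA^*,\calC^*,\calB^*)$, i.e., if
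\begin{equation}\label{eq:selfdual}
\calD\calA\calD^{-1}=\calA^*,\quad \calD\calB=\calC^*,\quad \calC\calD^{-1}=\calB^*
\end{equation}
for a bounded operator $\calD$ with bounded inverse.

The next lemma is standard, cf.\ \cite{curtain2020,donchev2025}. The corresponding facts are quoted in \cite{shali2025}; we include a proof to be self-contained.

\begin{lemma}\label{lem:standard}
An LTSI system with $A_\omega^*+A_\omega\leq0$ and $C_\omega^*=B_\omega$ for all $\omega$ is well-posed and internally impedance passive, and its semigroup has the symbol $e^{At}$.
\end{lemma}
\proof
Solutions of $\frac{\dd}{\dd t}\hat z_\omega=A_\omega\hat z_\omega+B_\omega\hat u_\omega$ satisfy
\begin{equation}\label{eq:pointwise}
\frac{\dd}{\dd t}\tfrac12\norm{\hat z_\omega}^2\leq\re\inner{\hat u_\omega}{C_\omega\hat z_\omega}.
\end{equation}
In particular $\norm{e^{A_\omega t}}\leq1$, so the symbols $e^{At}$ define a $C_0$-semigroup by dominated convergence. As $t\downarrow0$, the quotients $(e^{At}\hat z-\hat z)/t$ tend pointwise to $A\hat z$ and are pointwise bounded in norm by $\norm{A_\omega\hat z_\omega}$. They therefore converge in $L_2$ exactly when $A\hat z\in L_2$, and the generator is $\calA$. By Fubini's theorem, the Fourier transform of a mild solution solves the above equation for almost every $\omega$. Integrating \eqref{eq:pointwise} over time and frequency gives \eqref{eq:dissipation}.
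\endproof

\section{Impedance passive and self-dual realizations}\label{sec:main}

In this section, we state and prove the realization theorem. Its three hypotheses express, at each frequency, reciprocity, passivity and compatibility.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be an LTSI system, not necessarily well-posed. Let $S,Q:\bbR^s\to\bbC^{n\times n}$ be continuous maps such that, for all $\omega\in\bbR^s$, we have $S_\omega=S_\omega^*$, $Q_\omega>0$ and
\begin{gather}
A_\omega^*S_\omega=S_\omega A_\omega,\qquad C_\omega^*=S_\omega B_\omega,\label{eq:S}\\
A_\omega^*Q_\omega+Q_\omega A_\omega\leq0,\qquad C_\omega^*=Q_\omega B_\omega,\label{eq:Q}\\
Q_\omega=S_\omega Q_\omega^{-1}S_\omega.\label{eq:compatible}
\end{gather}
Then the impulse response $\calG$ of $\Sigma$ is realized, on the same state space $\calZ$, by an LTSI system $\bar\Sigma=(\bar\calA,\bar\calB,\bar\calC)$ that is well-posed, internally impedance passive and self-dual. Moreover, there is a partition $\calZ=\calZ_1\times\calZ_2$ in which
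\begin{equation}\label{eq:blocks}
\bar\calA=\bbm\bar\calA_{11}&\bar\calA_{12}\\-\bar\calA_{12}^*&\bar\calA_{22}\ebm,\qquad
\bar\calC^*=\bar\calB=\bbm\bar\calB_1\\0\ebm,
\end{equation}
all blocks are densely defined, $\bar\calA_{11}\leq0$ and $\bar\calA_{22}\leq0$.
\end{theorem}

Theorem~3 of \cite{shali2025} draws this conclusion from the same hypotheses together with further ones, notably minimality at every frequency and
\begin{equation}\label{eq:extra}
\sup_{\omega\in\bbR^s}\norm{C_\omega S_\omega^{-1}Q_\omega B_\omega}<\infty.
\end{equation}
It is therefore contained in Theorem~\ref{thm:main}.

\proof
We suppress $\omega$. Let $T=Q^{1/2}$ and define
\begin{equation*}
\begin{aligned}
\bar A&=TAT^{-1}, & \bar B&=TB,\\
\bar C&=CT^{-1}, & D&=T^{-1}ST^{-1}.
\end{aligned}
\end{equation*}
These symbols are continuous because the positive square root is. Multiplying the first relations in \eqref{eq:S} and \eqref{eq:Q}, as well as \eqref{eq:compatible}, by $T^{-1}$ on both sides, and the other two by $T^{-1}$ on the left, we obtain
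\begin{equation}\label{eq:normalized}
\begin{aligned}
D&=D^*=D^{-1}, &\qquad \bar A^*&=D\bar AD,\\
\bar C^*&=\bar B=D\bar B, &\qquad \bar A^*+\bar A&\leq0.
\end{aligned}
\end{equation}
All claims are read off from \eqref{eq:normalized}.

Since $\bar B^*\bar B=\bar C\bar B=CB$ is bounded in $\omega$, so are $\bar B$ and $\bar C$. Hence $\bar A,\bar B,\bar C$ are the symbols of an LTSI system $\bar\Sigma$, which is well-posed and internally impedance passive by Lemma~\ref{lem:standard}. It realizes $\calG$ because $\bar Ce^{\bar At}\bar B=Ce^{At}B$.

The operator $\calD$ with symbol $D$ is unitary, and \eqref{eq:normalized} gives \eqref{eq:selfdual} for $\bar\Sigma$. The domains agree because $\norm{\bar A^*v}=\norm{\bar ADv}$ for all $v\in\bbC^n$. Thus $\bar\Sigma$ is self-dual.

Finally, partition $\calZ$ by the orthogonal projections $P_1=\frac12(I+D)$ and $P_2=\frac12(I-D)$. Then $P_2\bar B=0$. Since $DP_1=P_1$ and $DP_2=-P_2$, the continuous symbols $\bar A_{ik}=P_i\bar AP_k$ satisfy
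\begin{equation*}
\bar A_{ik}^*=P_kD\bar ADP_i=(-1)^{i+k}\bar A_{ki}.
\end{equation*}
Therefore $\bar A_{21}=-\bar A_{12}^*$ and $\bar A_{ii}=\frac12P_i(\bar A^*+\bar A)P_i\leq0$. Passing from symbols to operators gives \eqref{eq:blocks}, with densely defined blocks and $\bar\calA_{ii}\leq0$.
\endproof

We return to the string to illustrate the theorem.

\begin{example}
The matrices of Section~\ref{sec:example} satisfy \eqref{eq:S}--\eqref{eq:compatible}, and the proof produces \eqref{eq:string}. So does the construction in \cite{shali2025}, with the Cholesky factor and the standard basis as eigenvectors. This realization shows that, for either construction, the block matrix in \eqref{eq:blocks} must be read as a closure. Take $\gamma=1$ and $f\in L_2$ with $\kappa f\notin L_2$. The state with $\hat z=(-f/\kappa,f)$ lies in the domain of $\bar\calA$, since $\bar A\hat z=(-f/\kappa,-f)$. Its second component is not in the domain of $\bar\calA_{12}$.
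\end{example}

Three remarks clarify the role of the hypotheses.

\begin{remark}
Condition \eqref{eq:extra} always holds. Indeed, $QB=C^*=SB$ gives $CS^{-1}QB=CB$, which is bounded because $\calB$ and $\calC$ are.
\end{remark}

\begin{remark}
If $(A_\omega,B_\omega)$ is controllable for all $\omega$, as in \cite{shali2025}, then $\calD$ is the only isomorphism from $\bar\Sigma$ to its dual. Any such isomorphism maps $\exp(\bar\calA t)\bar\calB u$ to $\exp(\bar\calA^*t)\bar\calC^*u$, so it suffices that the former vectors span a dense subspace. If $z$ is orthogonal to all of them, then $\bar B_\omega^*e^{\bar A_\omega^*t}\hat z_\omega=0$ for almost every $\omega$ and all rational $t\geq0$, and controllability gives $z=0$.
\end{remark}

\begin{remark}\label{rem:periodic}
The proof never compares two frequencies. It therefore applies unchanged to periodic boundary conditions, a setting proposed for further study in \cite{shali2025}. There the Fourier transform becomes a Fourier series, the frequencies range over $\mathbb{Z}^s$, and continuity is no restriction. The signature of $S_\omega$ is then allowed to vary with $\omega$.
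\end{remark}

\section{Partitioning by components}\label{sec:components}

The statement of \cite[Theorem~3]{shali2025} does not prescribe $\calZ_1$ and $\calZ_2$, but its proof takes them to consist of the first $n_1$ and the last $n_2=n-n_1$ components of the state. In this section, we show that our realization takes this form after a unitary change of state.

The rank $n_1=\tr P_1$ is continuous and integer valued, hence constant. Let $E=\diag(I_{n_1},-I_{n_2})$. Apply the Gram--Schmidt process to the columns of $[\,P_1\ \ P_2\,]$, discarding those that depend on earlier ones. This gives unitary matrices $V_\omega$ with
\begin{equation}\label{eq:frame}
D_\omega V_\omega=V_\omega E.
\end{equation}
The map $V$ is measurable, being obtained from finitely many continuous operations and tests for zero. It is thus the symbol of a translation invariant unitary operator that identifies $L_2(\bbR^s,\bbC^{n_i})$ with $\calZ_i$. This already yields the form obtained in \cite{shali2025}, where continuity of the new symbols is not established. A more careful choice of $V$ retains continuity as well.

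\begin{proposition}\label{prop:components}
Under the hypotheses of Theorem~\ref{thm:main}, the realization $\bar\Sigma$ can be chosen with continuous symbols and with $\calZ_i=L_2(\bbR^s,\bbC^{n_i})$, $i=1,2$.
\end{proposition}

This is an instance of the triviality of vector bundles over $\bbR^s$. We give a direct proof using the classical intertwiner of two nearby projections \cite[Section~I.4.6]{kato1976}.

\proof
It suffices to find a continuous unitary solution $V$ of \eqref{eq:frame}. The symbols $V^*\bar AV$, $V^*\bar B$ and $\bar CV$ then satisfy \eqref{eq:normalized} with $E$ in place of $D$, and the proof of Theorem~\ref{thm:main} applies to them.

Since $D$ is uniformly continuous on bounded sets, there are radii $0=r_0<r_1<\cdots$ tending to infinity with the following property: if $|\omega|\leq r_{k+1}$ and $\nu$ is the point of the closed ball of radius $r_k$ nearest to $\omega$, then $\norm{D_\omega-D_\nu}<2$. Start from any unitary solution at $\omega=0$, and suppose that $V$ has been constructed on the ball of radius $r_k$. For $|\omega|\leq r_{k+1}$, the matrix
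\begin{equation*}
M_\omega=(I+D_\omega D_\nu)V_\nu=\big(2I+D_\omega(D_\nu-D_\omega)\big)V_\nu
\end{equation*}
is invertible and continuous in $\omega$, and
\begin{equation*}
D_\omega M_\omega=(D_\omega+D_\nu)V_\nu=M_\omega E.
\end{equation*}
Its first $n_1$ columns thus lie in $\im P_1$ and the others in the orthogonal subspace $\im P_2$. The Gram--Schmidt process preserves this property and is continuous on invertible matrices, so it turns $M$ into a continuous unitary solution of \eqref{eq:frame} on the ball of radius $r_{k+1}$. On the smaller ball $M_\omega=2V_\omega$, so this solution extends the previous one. Induction on $k$ completes the proof.
\endproof

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the realization theorem of Shali and Sepulchre. For an LTSI system with a continuous reciprocity matrix and a continuous compatible storage matrix, the square root of the latter already produces a well-posed, internally impedance passive and self-dual realization. The two forms of energy are stored in the two eigenspaces of the operator that identifies this realization with its dual.

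One question that we have not addressed is locality. The square root of a polynomial symbol is in general not a polynomial, as \eqref{eq:string} shows, whereas for the Timoshenko beam a factorization by differential operators is available \cite{shali2025}. It would be of interest to determine when the realization can be chosen to consist of differential operators.

\end{document}
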